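\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\prf}{\noindent{\bf Proof. }}

\begin{document}

\begin{center}
\large
{\bf CAUCHY-LIKE AND PELLET-LIKE RESULTS WITH LINEAR COST AND POLYLOGARITHMIC OVERESTIMATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We derive an upper bound on the moduli of the zeros of a complex polynomial of degree $n$ from real
equations that take $O(n)$ exact operations to set up and to evaluate. It never exceeds Cauchy's bound
or the two bounds that Melman obtained from the squared companion matrix. Those can be too large by a
factor of order $n$, while ours is too large by at most $(3.6+o(1))\log n$, and it is asymptotically
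exact for monic integer polynomials with coefficients of size $e^{o(n/\log n)}$. The underlying estimate
uses $k$ leading coefficients and the moduli of the others, and its worst case is asymptotically the best
possible for these data when $k\to\infty$ and $k=o(n)$. For a prescribed index, a Pellet-like test with
the same order of cost detects every gap between consecutive moduli whose ratio exceeds a constant times
$\log^4 n$, where Pellet's theorem can require a ratio of order $n^2$.
\vskip 0.15cm
{\bf Key words :} polynomial zeros, Cauchy, Pellet, multiplier, matrix polynomial, overestimation
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 12D10, 15A18, 30C15, 65H04
\end{abstract}

\section{Introduction}

Let $p(z)=z^n+a_{n-1}z^{n-1}+\dots+a_0$ have complex coefficients, with $n\ge3$ and $p(z)\not\equiv z^n$.
We put $a_n=1$ and $a_j=0$ for $j<0$, and we write $z_1,\dots,z_n$ for the zeros of $p$ and $\mu$ for
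their largest modulus. The following two classical theorems locate the zeros by means of a single real equation.

\begin{theorem}\label{Cauchy}
{\bf (Cauchy's theorem)} (\cite[Th.(27,1)]{Marden})
The number $\mu$ does not exceed the Cauchy radius of $p$, i.e., the positive solution of
$x^n=\sum_{j<n}|a_j|x^j$.
\end{theorem}

\begin{theorem}\label{Pellet}
{\bf (Pellet's theorem)} (\cite[Th.(28,1)]{Marden})
If $1\le\nu\le n-1$ and $x>0$ satisfy $|a_\nu|x^\nu>\sum_{j\ne\nu}|a_j|x^j$, then $p$ has exactly
$\nu$ zeros in $|z|<x$ and none on $|z|=x$.
\end{theorem}

Melman \cite{Melman} obtained results of the same kind, often much sharper ones, by squaring the
companion matrix of $p$. To state them, let $n=2m$; for odd $n$, everything in this paragraph and in
Theorem~\ref{Mel} is applied to $zp(z)$. The last two columns of the squared companion matrix consist of the blocks
\[
A_j=\begin{pmatrix}-a_{2j}&a_{n-1}a_{2j}-a_{2j-1}\\-a_{2j+1}&a_{n-1}a_{2j+1}-a_{2j}\end{pmatrix}
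\qquad(j=0,\dots,m-1).
\]
Choose any nonsingular $S$ that makes $S^{-1}A_{m-1}S$ upper triangular, and set
\[
S^{-1}A_jS=\begin{pmatrix}v_{2j}&w_{2j}\\v_{2j+1}&w_{2j+1}\end{pmatrix},\qquad
P_S(y)=Iy^m-\sum_{j=0}^{m-1}S^{-1}A_jS\,y^j .
\]
The squared companion matrix is similar to the block companion matrix of $P_S$, so that
$\det P_S(y)=\prod_i(y-z_i^2)$.

\begin{theorem}\label{Mel}
{\bf (Melman's theorem)} (\cite[Theorem 3.1 and Theorem 4.1 (a1), (b1)]{Melman})
Let $x>0$, $y=x^2$, and either $\omega=x$ or $\omega=1$. Write $\hat v_j=|v_{2j}|+\omega|v_{2j+1}|$ and
$\hat w_j=|w_{2j}|+\omega|w_{2j+1}|$. Then $\mu\le x$ if
\begin{equation}\label{MC}
y^m>\sum_{j=0}^{m-1}\hat v_jy^j\quad\text{and}\quad \omega y^m>\sum_{j=0}^{m-1}\hat w_jy^j .
\end{equation}
Furthermore, $p$ has exactly two zeros in $|z|>x$ and none on $|z|=x$ if
\begin{equation}\label{MP}
|v_{n-2}|y^{m-1}>y^m+\sum_{j=0}^{m-2}\hat v_jy^j\quad\text{and}\quad
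\bigl(\omega|w_{n-1}|-|w_{n-2}|\bigr)y^{m-1}>\omega y^m+\sum_{j=0}^{m-2}\hat w_jy^j .
\end{equation}
\end{theorem}

We denote by $B_a$ and $B_b$ the infimum of the $x$ satisfying (\ref{MC}) with $\omega=x$ and with
$\omega=1$, respectively. They are the bounds in parts (a) and (b) of \cite[Theorem 3.1]{Melman}.

Such bounds are attractive because their equations cost only $O(n)$ operations, but they can be far too
large. For a bound that depends only on the numbers $|a_j|$, the worst-case ratio to $\mu$ is at least
$1/(2^{1/n}-1)\sim n/\log2$ (van der Sluis \cite{Sluis}), a value that is attained by the Cauchy radius
(Birkhoff \cite{Birkhoff}). Batra \cite{Batra} recently reached $1.4655n$ with an explicit formula, and
asked for bounds that pass this threshold, together with an account of their quality in relation to their
cost. The threshold does not apply to $B_a$ and $B_b$, nor to the bounds obtained from polynomial
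multipliers by Rahman and Schmeisser \cite[Theorem 8.3.1]{RS} and Melman \cite{MelmanRadius}. However, we
will see that $B_a$, $B_b$, and the Cauchy radius after any multiplier of bounded degree still have a
worst-case ratio of at least a constant times $n$.

More can be achieved at a higher cost. Kalantari's bounds \cite{Kalantari} converge to $\mu$, and the
first $k$ of them can be computed in $O(kn)$ operations (Jin \cite{Jin}); higher powers of the companion
matrix are used in \cite{HMS}. The first $n$ power sums of the zeros determine $\mu$ up to a constant
factor \cite{Buchholtz}, and repeated root squaring makes Pellet's theorem as sensitive as one wishes
\cite{BSSY,IMY}. With fast multiplication, computing these power sums, or a single root squaring, takes
$O(n\log n)$ operations. We know of no earlier bound of cost $O(n)$ whose worst-case ratio is $o(n)$.

Our goal is to obtain such a bound without losing anything to Theorem~\ref{Mel}. For each $k\ge1$ we
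construct a bound $R_k$, with equations of cost $O(n+k\log k)$, such that
\[
\mu\le R_k\le\min\{\text{Cauchy radius},B_a,B_b\}\quad\text{and}\quad
R_k\le\frac{3^{1/(k+1)}}{\xi}\Bigl(1+\frac n{k+1}\Bigr)\mu ,
\]
where $\xi=0.27846\ldots$ is the positive solution of $\xi e^{1+\xi}=1$. For $k=\lceil n/\log n\rceil$,
the cost is linear and the worst-case ratio is $O(\log n)$. We also show that the constant $\xi$ is
asymptotically optimal for bounds that use $k$ leading coefficients and the moduli of the others, and we
derive a Pellet-like analog for an arbitrary index $\nu$.

The construction combines several earlier ideas. Multipliers that annihilate the coefficients next to a
dominant one come from \cite{RS,MelmanPellet,MelmanRadius}. The series of $1/p$ underlies
\cite{Kalantari,Jin}, and some coefficients are kept exactly, with only the moduli of the others, in
\cite{MelmanGeom}. Our multiplier is computed from a window of coefficients and is only ever multiplied by
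that window. This allows it to have nearly the degree of $p$ at linear cost, and the work consists in
estimating what it then achieves.

Section~2 defines the multiplier. Cauchy-like and Pellet-like results are derived in Sections~3 and~4,
and they are compared with earlier results in Section~5. Operation counts refer to exact arithmetic, in which
field operations, comparisons, moduli, logarithms, and exponentials have unit cost. Rounding errors are not
analyzed.

\section{Preliminaries}

Throughout, $k\ge1$ is an integer and $N=k+1$. For a Laurent series $F(z)=\sum_jF_jz^j$ with scalar or
matrix coefficients and for $x>0$, we write $|F|(x)=\sum_j|F_j|x^j$. Moduli of matrices and inequalities
between them are taken entrywise, so that $|FG|(x)\le|F|(x)\,|G|(x)$. The spectral radius is denoted by $\spr$.

Let $F$ be a Laurent polynomial with square matrix coefficients, and split it as
\[
F=H+T,\qquad H(z)=\sum_{|j|\le k}F_jz^j .
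\]
We call $F$ \emph{$k$-regular} if the block Toeplitz matrix $(H_{i-j})_{|i|,|j|\le k}$ is nonsingular.
In that case there is a unique $U(z)=\sum_{|j|\le k}U_jz^j$ such that
\[
HU=I+V,\qquad V_j=0\ \text{ for }|j|\le k ,
\]
and we define
\begin{equation}\label{Mdef}
M_F(x)=|V|(x)+|T|(x)\,|U|(x).
\end{equation}
In the scalar case we write $f,h,\tau,u$ instead of $F,H,T,U$. Part (b) of the first lemma shows that the
multiplier $U$ preserves whatever can be established by weighted column dominance.

\begin{lemma}\label{mult}
{\bf (a)} If $F$ is $k$-regular, then $\{x>0:\spr M_F(x)<1\}$ is an open interval, possibly empty, and
$\det F$ has no zeros with modulus in it.
\newline{\bf (b)} If $d\,|FD^{-1}-I|(x)<d$ for some $x>0$, some positive row vector $d$, and some
nonsingular diagonal matrix $D$, then $F$ is $k$-regular and $\spr M_F(x)<1$.
\end{lemma}

\prf {\bf (a)} On $|z|=x$, the entries of $FU-I=V+TU$ are bounded in modulus by those of $M_F(x)$.
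If $\spr M_F(x)<1$, then $F(z)U(z)$ is therefore nonsingular. Each entry of $M_F$ is identically zero or a
log-convex function of $\log x$. The spectral radius of such a matrix has the same property
(Kingman \cite{Kingman}), and it is continuous, so the set is an open interval.

\noindent{\bf (b)} Replacing $F$ by $FD^{-1}$ replaces $U$ by $DU$ and affects neither $k$-regularity nor
$M_F$, so we may assume that $D=I$. We omit the argument $x$ and put $E=H-I$, so that $|F-I|=|E|+|T|$.
A null vector of the Toeplitz matrix is a vector Laurent polynomial $Y$, with exponents in $[-k,k]$,
that coincides with the part of $-EY$ having those exponents. If $Y\ne0$, this gives
$d|Y|\le d|E||Y|<d|Y|$, which is impossible. Hence $F$ is $k$-regular.

Next, $EU=V+(I-U)$, and the two terms on the right have no exponent in common. Consequently,
\[
|V|=|EU|-|I-U|\le|E||U|-|U|+I ,
\]
and adding $|T||U|$ yields $I-M_F\ge(I-|F-I|)\,|U|$. The vector $d(I-|F-I|)$ is positive, and $U$ has no
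zero column because the constant term of $HU$ is $I$. Thus $dM_F<d$, which implies $\spr M_F<1$.\qed

\medskip
To estimate $M_f$ we will use the logarithm of $p$. Suppose that $z_1,\dots,z_\nu$ lie in $|z|\le\rho_1$
and that the other zeros lie in $|z|\ge\rho_2$, where $0<\rho_1<\rho_2$, and $\rho_2=\infty$ if $\nu=n$.
For $\rho_1<|z|<\rho_2$ we have $z^{-\nu}p(z)=c\,e^{g_+(z)+g_-(z)}$, where $c=\prod_{i>\nu}(-z_i)$ and
\begin{equation}\label{gdef}
g_+(z)=\sum_{i>\nu}\log\Bigl(1-\frac z{z_i}\Bigr)=\sum_{j\ge1}g_jz^j,\qquad
g_-(z)=\sum_{i\le\nu}\log\Bigl(1-\frac{z_i}z\Bigr)=\sum_{j\ge1}g_{-j}z^{-j}.
\end{equation}
With $a_l$ the nonzero coefficient of lowest index, we measure the size of the coefficients by
\begin{equation}\label{lam}
\lambda=\log\frac{|a_0|+\dots+|a_n|}{\min\{1,|a_l|\}}>0 .
\end{equation}
The next lemma is an instance of Carath\'eodory's inequality for the Fourier coefficients of a nonnegative function.

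\begin{lemma}\label{fourier}
For $\rho_1<x<\rho_2$ and $j\ge1$, we have $|g_jx^j+\overline{g_{-j}}\,x^{-j}|\le2\lambda$.
\end{lemma}

\prf The number $|c|x^\nu=\prod_i\max\{x,|z_i|\}$ is at least $\max\{x^n,|a_l|x^l\}$, whereas
$|p(z)|\le\max\{x^n,x^l\}\sum_j|a_j|$ on $|z|=x$. It follows that
$\lambda-\operatorname{Re}(g_++g_-)$ is nonnegative on this circle. Its mean is $\lambda$, which therefore
bounds the modulus of its $j$th Fourier coefficient $-\frac12(g_jx^j+\overline{g_{-j}}\,x^{-j})$.\qed

\section{Cauchy-like results}

Let $P$ be a monic scalar or matrix polynomial, and let $F(z)=z^{-\deg P}P(z)$. The Toeplitz matrix is then
triangular with unit diagonal, so $F$ is $k$-regular, and $U$ consists of the first $N$ terms of the
expansion of $F^{-1}$ in powers of $1/z$. All exponents in $M_F$ are at most $-N$. Hence
$M_F(x')\le(x/x')^NM_F(x)$ for $x'\ge x$, and if $\det P$ has a nonzero zero, then by Lemma~\ref{mult}(a)
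the equation $\spr M_F(x)=1$ has a unique positive solution. We denote it by $r_k(P)$.

Explicitly, if $c_0=1$ and $c_j=-\sum_{i=1}^ja_{n-i}c_{j-i}$, then $r_k(p)$ is the positive solution of
\begin{equation}\label{explicit}
\sum_{j=k+1}^{2k}\Bigl|\sum_{i=j-k}^kc_ia_{n-j+i}\Bigr|x^{-j}
+\Bigl(\sum_{i=0}^k|c_i|x^{-i}\Bigr)\Bigl(\sum_{j=k+1}^n|a_{n-j}|x^{-j}\Bigr)=1 .
\end{equation}
For $P_S$, the equation involves the spectral radius of a nonnegative $2\times2$ matrix. We can now state our
main result.

\begin{theorem}\label{main}
Let $p(z)\not\equiv z^n$ be a monic complex polynomial of degree $n\ge3$, let $\mu$ be the largest modulus of
its zeros, and let $P_S$, $B_a$, $B_b$ be as in Section~1 for any admissible $S$. Let $k\ge1$, $N=k+1$,
$\xi e^{1+\xi}=1$, and let $\lambda$ be given by (\ref{lam}). Define
\[
R_k=\min\bigl\{r_k(p),\,r_k(P_S)^{1/2}\bigr\}.
\]
{\bf (a)} $R_k\ge\mu$. Moreover, $r_k(p)$ is at most the Cauchy radius of $p$, and
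$r_k(P_S)^{1/2}\le\min\{B_a,B_b\}$.
\newline{\bf (b)} $r_k(p)\le3^{1/N}\xi^{-1}(1+n/N)\,\mu$.
\newline{\bf (c)} $r_k(p)\le3^{1/N}\exp\bigl(4\sqrt{\lambda/N}\bigr)\,\mu$.
\newline{\bf (d)} The equations for $r_k(p)$ and $r_k(P_S)$ can be set up in $O(n+k\log N)$ operations
and evaluated at any $x$ in $O(n+k)$ operations. Without any iteration, $O(n+k\log N)$ operations also yield a
number $\tilde r$ with $r_k(p)\le\tilde r\le\bigl(N(n+1)\bigr)^{1/N}r_k(p)$.
\end{theorem}

\prf {\bf (a)} By Lemma~\ref{mult}(a), $p$ has no zeros in $|z|>r_k(p)$, and $\det P_S$ has none in
$|y|>r_k(P_S)$. Thus $\mu\le R_k$. If $x$ exceeds the Cauchy radius, then $f=z^{-n}p$ satisfies
$|f-1|(x)<1$, so that $x>r_k(p)$ by Lemma~\ref{mult}(b). For $F=y^{-m}P_S$ and $d=(1,\omega)$, the two
inequalities (\ref{MC}) are the two components of $d\,|F-I|(x^2)<d$. By the same lemma they imply
$x^2>r_k(P_S)$, and it remains to take the infimum over $x$.

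\noindent{\bf (b)} Let $f=z^{-n}p=\prod_i(1-z_i/z)$, and for $x>\mu$ let $K(x)$ be the larger of $|f|(x)$
and $|1/f|(x)$. Both $\tau=f-h$ and $\varepsilon=1/f-u$ have only exponents $\le-N$. For $\mu<s\le x$,
the numbers $|\tau|(x)$ and $|\varepsilon|(x)$ are therefore at most $(s/x)^NK(s)$. Since
$V=hu-1=-f\varepsilon-\tau u$ and $|u|(x)\le|1/f|(x)$, we obtain
\begin{equation}\label{key}
M_f(x)\le|f|(x)\,|\varepsilon|(x)+2\,|\tau|(x)\,|u|(x)\le3K(x)K(s)\,(s/x)^N .
\end{equation}
The product formula for $f$ gives $K(x)\le(1-\mu/x)^{-n}$. Choose
\[
s=(1+n/N)\mu,\qquad\theta=3^{-1/N}\xi<1,\qquad x=s/\theta .
\]
Then
\[
K(s)\le\Bigl(1+\frac Nn\Bigr)^n\le e^N,\qquad
K(x)\le\Bigl(1+\frac{\theta N}{n+N-\theta N}\Bigr)^n\le e^{\theta N},
\]
and (\ref{key}) shows that $M_f(x)\le3(\theta e^{1+\theta})^N=(\xi e^{1+\theta})^N<1$. Hence $r_k(p)<x$.

\noindent{\bf (c)} Apply Lemma~\ref{fourier} with $\nu=n$ and $\rho_1=\mu$. Here $g_+=0$, and letting $x$
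decrease to $\mu$ gives $|g_{-j}|\le2\lambda\mu^j$. Let $\eta=2\sqrt{\lambda/N}$ and $s=e^\eta\mu$. Then
$|g_-|(s)\le2\lambda/(e^\eta-1)\le2\lambda/\eta$. Because $f^{\pm1}=e^{\pm g_-}$, it follows that
$K(x)\le K(s)\le e^{2\lambda/\eta}$ for $x\ge s$. By (\ref{key}), $M_f(x)\le1$ for
\[
x=\bigl(3e^{4\lambda/\eta}\bigr)^{1/N}s=3^{1/N}\exp\bigl(4\sqrt{\lambda/N}\bigr)\mu .
\]

\noindent{\bf (d)} Forming $P_S$ takes $O(n)$ operations. The truncated reciprocal $U$ and the product
$HU$ take $O(k\log N)$ operations by Newton's method and the fast Fourier transform
\cite[Chapters 8 and 9]{GG}; the Newton step $U\mapsto U(2I-HU)$ is also valid for $2\times2$ coefficients.
The three factors in (\ref{Mdef}) are evaluated separately, in $O(n+k)$ operations.

If the product in (\ref{explicit}) is expanded without collecting terms, the left-hand side consists of at most
$N(n+1)$ nonzero terms $bx^{-j}$, each with $j\ge N$. Let $\sigma$ be the largest of the numbers $b^{1/j}$,
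and let $\tilde r=(N(n+1))^{1/N}\sigma$. Then $M_f(\sigma)\ge1\ge M_f(\tilde r)$, i.e.,
$\sigma\le r_k(p)\le\tilde r$. To find $\sigma$, observe that $\log\sigma$ is the largest slope of a line
joining the origin to one of the points $(j,\log b)$. The first sum in (\ref{explicit}) contributes at most $k$
points. Those from the product form the Minkowski sum of two planar sets, and only the vertices of its upper
convex hull need to be examined. Both sets are sorted by abscissa, so their upper hulls are found by a linear
scan, and the upper hull of their sum is found by merging the edges in order of slope. This takes $O(n+k)$
operations.\qed

\begin{corollary}\label{linear}
Let $k=\lceil n/\log n\rceil$. Then all the costs in Theorem~\ref{main}(d) are $O(n)$, and both $R_k$ and
$\tilde r$ are at most $(\xi^{-1}+o(1))(\log n)\,\mu$, uniformly in $p$, where $\xi^{-1}<3.6$. For any
sequence of polynomials with $n\to\infty$ and $\lambda=o(n/\log n)$, both are equal to $(1+o(1))\mu$.
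\end{corollary}

\prf Use Theorem~\ref{main} together with $k\log N=O(n)$, $n/N\sim\log n$, and
$(3N(n+1))^{1/N}\to1$.\qed

\medskip
The condition on $\lambda$ holds, e.g., for monic integer polynomials with coefficients of size
$e^{o(n/\log n)}$.

Let us call $B$ a \emph{$k$-bound} if, for every monic $p$ of degree $n$, it bounds the moduli of the zeros
and depends only on $a_{n-1},\dots,a_{n-k}$ and $|a_{n-k-1}|,\dots,|a_0|$. By (\ref{explicit}),
$r_k(p)$ is a $k$-bound. The following counterpart of van der Sluis's threshold shows that, whatever its
cost, no $k$-bound has an asymptotically better worst case.

\begin{theorem}\label{optimal}
Let $n\ge k+3$, and let $J$ be the even number in $\{k+1,k+2\}$. Every $k$-bound $B$ satisfies
\[
B\bigl((z-1)^n\bigr)\ge\frac1\xi\Bigl(\frac2{e\sqrt J}\Bigr)^{1/J}\Bigl(\frac nJ-1\Bigr).
\]
Consequently, when $k\to\infty$ and $k=o(n)$, the smallest worst-case ratio $B/\mu$ among all $k$-bounds
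is $(1+o(1))\,n/(\xi k)$, and it is asymptotically attained by $r_k(p)$.
\end{theorem}

\prf Put $\theta=\xi(e\sqrt J/2)^{1/J}\ge\xi$ and $t=\theta J/(n-J)$. We must show that
$B((z-1)^n)\ge1/t$, and since $B((z-1)^n)\ge1$, we may assume that $t<1$. The polynomial
\[
\tilde p(z)=(z-1)^n-2\binom nJz^{n-J}
\]
differs from $(z-1)^n$ only in the sign of the coefficient of $z^{n-J}$, so $B$ takes the same value on both.
From $\binom nJ\ge(n-J)^J/J!$ and $J!\le e\sqrt J\,(J/e)^J$ we get
\[
2\binom nJt^J\ge\frac{2(e\theta)^J}{e\sqrt J}=(e\xi)^J=e^{-\xi J}\ge e^{-nt}\ge(1-t)^n ,
\]
where we used $nt\ge\theta J\ge\xi J$. This means that $\tilde p(1/t)\le0$, so $\tilde p$ has a real zero
that is at least $1/t$. The last assertion follows by comparison with Theorem~\ref{main}(b).\qed

\medskip
\noindent{\bf Remarks.}
\begin{itemize}
\item The number $\xi$ is the distance from the origin to the curve $|ze^{1-z}|=1$, which governs the zeros
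of the partial sums of the exponential series (Szeg\H o \cite{Szego}).
\item Theorem~\ref{main}(a) holds for every monic polynomial, in particular for the products of $p$ with the
multipliers in \cite{RS,MelmanRadius}. Applying $r_k$ to such a product gives a bound that is at least as good as
the corresponding one in those references.
\end{itemize}

\section{Pellet-like results}

For $1\le\nu\le n-1$ we now center the window at $a_\nu$, i.e., we take $f=z^{-\nu}p$. The multiplier $u$
becomes two-sided, but it is still determined by the coefficients alone, so no separating radius needs to be
known in advance. Since $u$ could in principle have a nonzero winding number, the theorem includes a way to
count the zeros.

\begin{theorem}\label{pmain}
Let $p(z)\not\equiv z^n$ be a monic complex polynomial of degree $n\ge3$, and let $1\le\nu\le n-1$, $k\ge1$,
$N=k+1$, and $f=z^{-\nu}p$. Set $\mathcal I=\{x>0:M_f(x)<1\}$ if $f$ is $k$-regular, and
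$\mathcal I=\emptyset$ otherwise.
\newline{\bf (a)} $\mathcal I$ is an open interval that contains the modulus of no zero of $p$. If
$x\in\mathcal I$ satisfies
\begin{equation}\label{count}
\bigl(1+2k\,|h|(x)\,|u|(x)\bigr)\,|V|(x)<1 ,
\end{equation}
then the number of zeros of $p$ in $|z|<x$ is the integer nearest to $\nu+\sum_jjh_ju_{-j}$.
\newline{\bf (b)} $\mathcal I$ contains every $x$ that satisfies the inequality of Theorem~\ref{Pellet}.
Likewise, if $x$ satisfies (\ref{MP}), then $F=y^{1-m}P_S$ is $k$-regular and $\spr M_F(x^2)<1$.
\newline{\bf (c)} Suppose that $p$ has $\nu$ zeros in $|z|\le\rho_1$ and $n-\nu$ zeros in
$|z|\ge\rho_2$, where $0<\rho_1<\rho_2$. Let
\[
\Lambda=(100N)^{1/N}e\Bigl(1+\frac{6n}N\Bigr)\qquad\text{or, if $\lambda\le N$,}\qquad
\Lambda=(100N)^{1/N}\exp\bigl(25(\lambda/N)^{1/3}\bigr),
\]
with $\lambda$ as in (\ref{lam}). Then every $x$ with $\Lambda\rho_1\le x\le\rho_2/\Lambda$ belongs to
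$\mathcal I$ and satisfies (\ref{count}).
\newline{\bf (d)} $M_f$ can be set up in $O(n+k\log^2N)$ operations, after which $M_f(x)$ and
(\ref{count}) can be evaluated in $O(n+k)$ operations.
\end{theorem}

\prf {\bf (a)} The first statement is Lemma~\ref{mult}(a). For $x\in\mathcal I$ and $0\le t\le1$, the
function $(h+t\tau)u=1+V+t\tau u$ does not vanish on $|z|=x$. Hence $f$ and $h$ have the same winding number
there, and the number of zeros of $p$ in $|z|<x$ is $\nu$ plus the mean over this circle of
\[
\frac{zh'}h=\frac{zh'u}{1+V}=zh'u-\frac{zh'uV}{1+V}.
\]
The mean of $zh'u$ is $\sum_jjh_ju_{-j}$. The modulus of the last term is at most
$k\,|h|(x)\,|u|(x)\,|V|(x)/(1-|V|(x))$, which is less than $1/2$ by (\ref{count}).

\noindent{\bf (b)} Both statements follow from Lemma~\ref{mult}(b). For the first, take $D=a_\nu$ and $d=1$.
For the second, take $D=-\operatorname{diag}(v_{n-2},w_{n-1})$ and $d=(1,\omega)$. The inequalities (\ref{MP})
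force $D$ to be nonsingular and, because $v_{n-1}=0$, they are the two components of $d\,|FD^{-1}-I|(x^2)<d$.

\noindent{\bf (c)} Dividing $f$ by a nonzero constant changes neither $M_f$ nor (\ref{count}), so we may assume
that $f=f_+f_-$, where $f_\pm=e^{g_\pm}$ and $g_\pm$ are given by (\ref{gdef}). We first prove the following claim
by adapting Baxter's argument for finite sections of Wiener--Hopf equations \cite{Baxter}.

\smallskip\noindent
\emph{Claim. Let $\rho_1<s_1<s_2<\rho_2$, $K\ge\exp\bigl(|g_+|(s_2)+|g_-|(s_1)\bigr)$, and
$\theta=(100NK^6)^{1/N}$. Then every $x$ with $\theta s_1\le x\le s_2/\theta$ belongs to $\mathcal I$ and
satisfies (\ref{count}).}

\smallskip
Fix such an $x$, write $\|\varphi\|=|\varphi|(x)$, and put $\delta=\theta^{-N}\le1/(200K^6)$. Let
$Q_+\varphi$ and $Q_-\varphi$ be the parts of a series $\varphi$ with exponents $>k$ and $<-k$, respectively.
If $\varphi=f_+^if_-^j$ with $i,j\in\{-1,0,1\}$, then $|\varphi|(s)\le K$ for all $s\in[s_1,s_2]$, and therefore
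\begin{equation}\label{tails}
\|\varphi\|\le K,\qquad\|Q_\pm\varphi\|\le K\delta .
\end{equation}
In particular, $\|h\|\le K$ and $\|\tau\|\le2K\delta$.

Let $\kappa\in\{0,1\}$, and let $u$ be any Laurent polynomial with exponents in $[-k,k]$ such that
$hu=\kappa+V$, where $V$ has no exponents in $[-k,k]$. Define
\[
\alpha=(Q_+V)/f_+,\qquad\beta=(Q_-V)/f_-,\qquad\gamma=\tau u .
\]
The exponents of $\alpha$ are $>k$, those of $\beta$ are $<-k$, and
\begin{equation}\label{WH}
fu=\kappa+\gamma+\alpha f_++\beta f_- .
\end{equation}
Divide (\ref{WH}) by $f_+$ and apply $Q_+$. Since $Q_+(f_-u)=0$, we find
\[
\alpha=-\kappa\,Q_+(1/f_+)-Q_+(\gamma/f_+)-Q_+(\beta f_-/f_+).
\]
As $\beta$ has only negative exponents, $f_-/f_+$ can be replaced by $Q_+(f_-/f_+)$ in the last term.
By (\ref{tails}), $\|\alpha\|\le\kappa K\delta+K\|\gamma\|+K\delta\|\beta\|$. Dividing by $f_-$ and applying
$Q_-$ gives the same inequality with $\alpha$ and $\beta$ interchanged. Adding the two and using
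$K\delta\le1/2$, we obtain
\begin{equation}\label{ab}
\|\alpha\|+\|\beta\|\le4\kappa K\delta+4K\|\gamma\| .
\end{equation}
Now divide (\ref{WH}) by $f$. With (\ref{ab}) and $\|\gamma\|\le2K\delta\|u\|$, this yields
\[
\|u\|\le K\bigl(\kappa+\|\gamma\|+\|\alpha\|+\|\beta\|\bigr)\le\kappa K(1+4K\delta)+10K^3\delta\,\|u\| ,
\]
and hence $\|u\|\le2\kappa K$. For $\kappa=0$ this shows that $f$ is $k$-regular. For $\kappa=1$ it gives
$\|\gamma\|\le\|\tau\|\|u\|\le4K^2\delta$, so that $\|V\|\le K(\|\alpha\|+\|\beta\|)\le20K^4\delta$ by
(\ref{ab}). We conclude that
\[
M_f(x)\le24K^4\delta<1\quad\text{and}\quad
\bigl(1+2k\|h\|\|u\|\bigr)\|V\|\le80NK^6\delta<1 ,
\]
which proves the claim.

It remains to choose $s_1$ and $s_2$. We may assume that $\Lambda\rho_1\le\rho_2/\Lambda$, which ensures
$s_1<s_2$ in both choices below. For the first value of $\Lambda$, take $s_1=(1+6n/N)\rho_1$ and
$s_2=\rho_2/(1+6n/N)$. By (\ref{gdef}),
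\[
|g_+|(s_2)+|g_-|(s_1)\le n\log\Bigl(1+\frac N{6n}\Bigr)\le\frac N6 ,
\]
so the claim applies with $K=e^{N/6}$ and $\theta=(100N)^{1/N}e$.

For the second value, take $\eta=(\lambda/N)^{1/3}\le1$, $s_1=e^\eta\rho_1$, and $s_2=e^{-\eta}\rho_2$.
For $j\ge1$, put $X=|g_j|\rho_2^j$, $Y=|g_{-j}|\rho_1^{-j}$, and $q=(\rho_1/\rho_2)^j\le e^{-2j\eta}$.
Letting $x$ tend to $\rho_2$ and to $\rho_1$ in Lemma~\ref{fourier} gives $X\le2\lambda+qY$ and
$Y\le2\lambda+qX$. Thus $X$ and $Y$ are at most $2\lambda/(1-e^{-2j\eta})$. Since
$\sinh(j\eta)\ge\eta e^{(j-1)\eta}$, we have
\[
|g_+|(s_2)+|g_-|(s_1)\le\sum_{j\ge1}\frac{2\lambda}{\sinh(j\eta)}
\le\frac{2\lambda}{\eta(1-e^{-\eta})}\le\frac{4\lambda}{\eta^2}=4N\eta .
\]
The claim applies with $K=e^{4N\eta}$ and $\theta=(100N)^{1/N}e^{24\eta}$.

\noindent{\bf (d)} A Toeplitz system of order $2k+1$ can be solved, or found to be singular, in
$O(k\log^2N)$ operations \cite{BGY}. The rest is as in Theorem~\ref{main}(d).\qed

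\medskip
With $k=\lceil n/\log^2n\rceil$, the costs in part (d) are $O(n)$ and the first value of $\Lambda$ is
$(6e+o(1))\log^2n$. Thus there is an absolute constant $C$ such that a gap at the index $\nu$ is detected
whenever $\rho_2/\rho_1\ge C\log^4n$. If $\lambda=o(n/\log^2n)$, then the second value of $\Lambda$ tends to
one, and a gap of any fixed ratio greater than one is detected for all large $n$. As with Pellet's theorem,
finding $\mathcal I$ is a convex problem in the single variable $\log x$.

Part (b) shows that the gaps between moduli found by (\ref{MP}) are retained by the $2\times2$ version of the
test. Theorems 4.1 and 4.2 in \cite{Melman} also enclose one or two squared zeros in discs that are not
centered at the origin. That is information of a different kind, and we make no claim to improve it.

\section{Comparisons}

Since our estimates concern the worst case, we compare them with the earlier results on explicit polynomials.

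\begin{proposition}\label{lower}
{\bf (a)} For $p(z)=z^{n-l}(z-1)^l$ with $3\le l\le n$, and for every admissible $S$,
\[
\min\{B_a,B_b\}\ge\bigl(l^2(l^2-1)/12\bigr)^{1/4}.
\]
{\bf (b)} If $q$ is any monic polynomial of degree $L\ge0$, then the Cauchy radius of $q(z)(z-1)^n$ is at
least $n/(2L+2)$.
\newline{\bf (c)} If $q$ is as in (b), and $q(z)(z-1)^\nu(z+R)^{n-\nu}$ satisfies Pellet's inequality
for some index and some $x$ with $1<x<R$, then $R>\nu(n-\nu)/(L+1)^2$.
\end{proposition}

\prf {\bf (a)} The inequalities (\ref{MC}) imply that $x^2$ exceeds the moduli of both diagonal entries of the
triangular matrix $S^{-1}A_{m-1}S$. Therefore
$x^4>|\det A_{m-1}|=|a_{n-2}^2-a_{n-1}a_{n-3}|=l^2(l^2-1)/12$.

\noindent{\bf (b)} and {\bf (c)} Suppose that, on $|z|=x$, one term of the product in (c) has a larger
modulus than the sum of the moduli of the others. The quotient of the product by that term has a positive real
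part there, so its argument varies by less than $\pi$. By Rouch\'e's theorem, the quotient is a constant times
$\prod_{|\zeta|<x}(1-\zeta/z)\prod_{|\zeta|>x}(1-z/\zeta)$, where $\zeta$ runs over the zeros. The argument of
each of the $L$ factors coming from $q$ varies by less than $\pi$. Comparing $z=ix$ with $z=-ix$ gives
\[
2\nu\arctan(1/x)+2(n-\nu)\arctan(x/R)<(L+1)\pi .
\]
As $\arctan t\ge\pi t/4$ on $[0,1]$, we get $\nu/x+(n-\nu)x/R<2L+2$, and (c) follows from the inequality
between the arithmetic and geometric means. Part (b) follows from the same argument with $\nu=n$ and any $x$
greater than the Cauchy radius.\qed

\medskip
With $l=n$, part (a) shows that $B_a/\mu$ and $B_b/\mu$ can be as large as $(12^{-1/4}-o(1))n$. With
$l=\lfloor\sqrt n\rfloor$ we have $\lambda=l\log2$, so these ratios tend to infinity while the bound of
Corollary~\ref{linear}, whose cost is of the same order, has a ratio that tends to one. Parts (b) and (c) show that
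multipliers of bounded degree cannot change the order of the worst case: it remains at least of order $n$ for
the Cauchy radius, and a gap of ratio of order $n^2$ can be needed in Pellet's theorem.

Table~\ref{table1} evaluates the proved estimates for three degrees, with $N$ close to $n/\log_2n$. Its
entries are not experimental. The two middle columns are lower bounds for the ratio at $p(z)=(z-1)^n$, and the
last column is an upper bound that holds for every $p$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{rr|rr|c}
$n$&$N$&Theorem~\ref{Cauchy}&Theorem~\ref{Mel}&Theorem~\ref{main}\\
&&(Cauchy)&(Melman)&\\\hline
$10^3$&$100$&$\ge1442$&$\ge537$&$\le40$\\
$10^4$&$750$&$\ge14426$&$\ge5372$&$\le52$\\
$10^6$&$50000$&$\ge1442694$&$\ge537284$&$\le76$
\end{tabular}
\caption{Worst-case ratio of the upper bound to the largest modulus of a zero.}
\label{table1}
\end{center}
\end{table}

Theorem~\ref{optimal} limits only the bounds that disregard the arguments of the trailing coefficients. We do
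not know whether some other bound of cost $O(n)$ has a worst-case ratio that is independent of $n$.

\begin{thebibliography}{99}
\bibitem{Batra} Batra, P. Bounds for the maximum modulus of polynomial roots with nearly optimal worst-case overestimation. arXiv:2411.16385 (2024).
\bibitem{Baxter} Baxter, G. A norm inequality for a ``finite-section'' Wiener--Hopf equation. Illinois J. Math., 7 (1963), 97--103.
\bibitem{BSSY} Becker, R., Sagraloff, M., Sharma, V., and Yap, C. A near-optimal subdivision algorithm for complex root isolation based on the Pellet test and Newton iteration. J. Symbolic Comput., 86 (2018), 51--96.
\bibitem{Birkhoff} Birkhoff, G.D. An elementary double inequality for the roots of an algebraic equation having greatest absolute value. Bull. Amer. Math. Soc., 21 (1915), 494--495.
\bibitem{BGY} Brent, R.P., Gustavson, F.G., and Yun, D.Y.Y. Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants. J. Algorithms, 1 (1980), 259--295.
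\bibitem{Buchholtz} Buchholtz, J.D. Sums of powers of complex numbers. J. Math. Anal. Appl., 17 (1967), 269--279.
\bibitem{GG} von zur Gathen, J. and Gerhard, J. Modern Computer Algebra. Third edition, Cambridge University Press, 2013.
\bibitem{HMS} Hall, F.J., Marsli, R.M., and Stewart, M. An application of Gelfand's formula in approximating the roots of polynomials. arXiv:2505.03753 (2025).
\bibitem{IMY} Itoh, H., Matsushima, K., and Yamada, T. Generalized Pellet's theorem for analytic matrix-valued functions. arXiv:2610.18941 (2026).
\bibitem{Jin} Jin, Y. On efficient computation and asymptotic sharpness of Kalantari's bounds for zeros of polynomials. Math. Comp., 75 (2006), 1905--1912.
\bibitem{Kalantari} Kalantari, B. An infinite family of bounds on zeros of analytic functions and relationship to Smale's bound. Math. Comp., 74 (2005), 841--852.
\bibitem{Kingman} Kingman, J.F.C. A convexity property of positive matrices. Quart. J. Math. Oxford (2), 12 (1961), 283--284.
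\bibitem{Marden} Marden, M. Geometry of Polynomials. Second edition, American Mathematical Society, 1966.
\bibitem{Melman} Melman, A. Cauchy-like and Pellet-like results for polynomials. arXiv:1506.06320 (2015).
\bibitem{MelmanGeom} Melman, A. Geometric aspects of Pellet's and related theorems. Rocky Mountain J. Math., 45 (2015), 603--623.
\bibitem{MelmanPellet} Melman, A. Improvement of Pellet's theorem for scalar and matrix polynomials. C. R. Math. Acad. Sci. Paris, 354 (2016), 859--863.
\bibitem{MelmanRadius} Melman, A. Improved Cauchy radius for scalar and matrix polynomials. Proc. Amer. Math. Soc., 146 (2018), 613--624.
\bibitem{RS} Rahman, Q.I. and Schmeisser, G. Analytic Theory of Polynomials. Oxford University Press, 2002.
\bibitem{Sluis} van der Sluis, A. Upperbounds for roots of polynomials. Numer. Math., 15 (1970), 250--262.
\bibitem{Szego} Szeg\H o, G. \"Uber eine Eigenschaft der Exponentialreihe. Sitzungsber. Berl. Math. Ges., 23 (1924), 50--64.
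\end{thebibliography}

\end{document}
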